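\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\D}{\mathcal D}

\title{Decentralized solution of a linear equation\\ at the rate of consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $m$ agents knows one row of an equation $Ax=b$ in $n$ unknowns. If $A$ has full row rank and the graph is fixed, undirected and connected, the gradient flow of Anderson, Mou, Morse and Helmke solves the equation exponentially fast. Its rate is at most the algebraic connectivity $\lambda_2$, and can be arbitrarily small on any given graph. We give deterministic update laws, with seven $n$-vectors of state per agent, whose error is at most $e^{-\lambda_2t+o(t)}$ for every nonzero $A$ and every $b$. The limit is a least squares solution when there is no exact one. The laws combine unit-gain consensus differential equations with local jumps timed by a common clock. They need no knowledge of the graph or of the conditioning of $A$; exact arithmetic is assumed. The result extends to discrete time, and to directed and time-varying networks that conserve a fixed positively weighted average, with the uniform exponential consensus rate of the network in place of $\lambda_2$. For a nonsingular $A$ with unit rows and least singular value $\sigma$, a version tuned to $\lambda_2$ and $\sigma$ reaches relative accuracy $\varepsilon$ in time $O\big(\lambda_2^{-1}(\log(1/\varepsilon)+n\log(n/\sigma))\big)$.
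\end{abstract}

\section{Introduction}

A problem of linear algebra can often be solved by building a dynamical system that settles at the answer, a point of view developed at length by Helmke and Moore \cite{HM}. Anderson, Mou, Morse and Helmke \cite{AMMH} applied it to networks. In their setting agent $i$ knows one row $a_i^\top x=b_i$ of an equation $Ax=b$, and can store and transmit vectors but not the whole matrix. The agents run
\begin{equation}\label{eq:old}
\dot x_i=-P_i\sum_{j\in\mathcal N_i}(x_i-x_j),\qquad a_i^\top x_i(0)=b_i,
\end{equation}
where $\mathcal N_i$ is the set of neighbors of $i$ and $P_i$ is the orthogonal projection onto $\ker a_i^\top$. The main theorem of \cite{AMMH} gives exponential convergence to a solution when the graph is fixed, undirected and connected and $A$ has full row rank. The rate is shown there to be at most $\lambda_2$, the second smallest Laplacian eigenvalue, which is the rate of ordinary consensus. The authors doubt that a useful lower bound exists without further hypotheses on $A$, and they leave the least squares problem open.

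Much of the later work widens the class of networks or of equations. Switching directed graphs are treated in \cite{SAH} and, for the discrete-time algorithm of \cite{MLM}, in \cite{LMNB}. Least squares solutions are computed by primal--dual and gradient tracking methods in \cite{LLAS,Yang}; see \cite{DFC} for a recent account of network flows. Acceleration \cite{APC,Scaman} weakens the dependence of the rate on the condition number but does not remove it. That dependence does disappear if the agents run consensus on the matrices $a_ia_i^\top$ and invert the result \cite{XBL}, but then each agent stores and transmits on the order of $n^2$ numbers. Iterative preconditioning \cite{CGC} keeps an $n\times n$ matrix at a server. Finite-time methods use other resources: elimination along a spanning tree needs routing, and the extrapolation in \cite{Yang} needs a time-invariant network and a stored history of iterates.

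This paper shows that a fixed number of $n$-vectors per agent suffices to solve any linear equation at the exponential rate of consensus itself. The matrix may have any shape and any nonzero rank, and the equation may be inconsistent. As in \eqref{eq:old}, an agent receives only Laplacian sums of its neighbors' signals, and these enter with gain one. No identifiers, randomness or global parameters are used. We know of no earlier solver with vector-sized states and signals that attains the consensus rate. For every nonsingular $A$ and every connected graph the new exponent is at least twice that of \eqref{eq:old}. On the complete graph it is at least $n$ times as large, and on every graph the ratio tends to infinity as the row-normalized matrix approaches singularity.

Two observations drive the construction. First, the pseudoinverse of the normal matrix is an average of rank-one matrices, one for each agent, and the agents can learn their shares by averaging vectors only. Second, the averages that make up a Newton step can be computed concurrently, in cascade, so that the whole step costs one period of consensus. The tools are borrowed: dynamic average consensus \cite{Kia}, consensus periods of increasing length \cite{JXM}, and the Sherman--Morrison formula \cite{SM}, applied column by column in the manner of Greville \cite{Greville}. Closest in spirit are the gossip solvers that pair a distributed factorization with iterative refinement \cite{PG}; see also \cite{SSRG}. The price of the result is a common clock and local nonlinear jumps. Some departure from the form of \eqref{eq:old} is necessary, since we also prove that linear time-invariant flows of bounded dimension and gain cannot have a rate independent of $A$.

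Section 2 derives the update equations and states the main result, which is proved in Section 3. Section 4 gives a sharper bound for a tuned schedule and compares the rate with those of linear flows. Section 5 lists questions that remain.

\section{Establishing the update equations}

Let $A\in\mathbb R^{m\times n}$ be nonzero, with rows $a_i^\top$, and let $b\in\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm. For a family $q=(q_1,\dots,q_m)$ of $n$-vectors, one at each agent, put $\|q\|=\max_i|q_i|$. The network supplies agent $i$ with
\[
(Lq)_i=\sum_j\ell_{ij}(t)(q_i-q_j),
\]
where the weight $\ell_{ij}(t)$ is measurable and vanishes unless $j$ is a neighbor of $i$ at time $t$. Let $L(t)$ also denote the corresponding $m\times m$ matrix, and let $\Phi(t,s)$ be the transition matrix of $\dot q=-L(t)q$.

\begin{assumption}\label{as}
There are a vector $\pi$ with positive entries summing to one, and constants $C\ge1$ and $\lambda>0$, such that for all $i$ and all $t\ge s\ge0$,
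\[
\pi^\top L(t)=0,\qquad \sum_j|L_{ij}(t)|\le C,\qquad
\sum_j|\Phi_{ij}(t,s)-\pi_j|\le Ce^{-\lambda(t-s)}.
\]
\end{assumption}

For the graphs of \cite{AMMH} this holds with $\pi_i=1/m$, $C=2m$ and $\lambda=\lambda_2$. For a fixed strongly connected digraph it holds with any $\lambda$ below the real parts of the nonzero Laplacian eigenvalues. It also holds, with $\pi_i=1/m$, for balanced and uniformly jointly connected digraphs with bounded, nonnegative, piecewise continuous weights \cite{Moreau}.

Write $\av q=\sum_i\pi_iq_i$ for the average and $\tilde q_i=q_i-\av q$ for the disagreement. Define
\[
V(x)=\frac12\sum_i\pi_i(a_i^\top x-b_i)^2,\qquad
f_i(x)=a_i(b_i-a_i^\top x),\qquad Q=\sum_i\pi_ia_ia_i^\top .
\]
If $Ax=b$ is solvable, the minimizers of $V$ are its solutions, whatever $\pi$ may be. If $\pi$ is uniform, they are always the ordinary least squares solutions. The image of $Q$ is the row space $\mathcal R$ of $A$. Let $\mu$ be the smallest positive eigenvalue of $Q$, and let $Q^+$ be its pseudoinverse.

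\begin{prop}\label{prop:newton}
(i) For $x\in\mathbb R^n$, the minimizer of $V$ nearest to $x$ is $x+Q^+\sum_i\pi_if_i(x)$.
(ii) One has $Q^+=\sum_i\pi_i(Q^+a_i)(Q^+a_i)^\top$.
\end{prop}

Indeed, $\sum_i\pi_if_i(x)=Q(x^*-x)$ for any minimizer $x^*$, and $Q^+Q$ is the orthogonal projection onto $\mathcal R$. This gives (i), and (ii) is the identity $Q^+QQ^+=Q^+$.

Suppose then that agent $i$ holds a vector $d_i$ close to $Q^+a_i$. A Newton step calls for three averages in succession: of the estimates, of the $f_i$, and of the products of $d_id_i^\top$ with the averaged $f_i$. Waiting for each in turn would lose a constant factor in the rate, so we let each follow the running output of the one before. Time is divided into intervals called \emph{epochs}. During an epoch the $d_i$ are constant and
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot x_i&=-(Lx)_i,\\
\dot y_i&=-(Lg)_i,& g_i&=y_i+f_i(x_i),\\
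\dot z_i&=-(Lv)_i,& v_i&=z_i+d_id_i^\top g_i,\\
\dot{\hat y}_i&=-(L\hat g)_i,\qquad& \hat g_i&=\hat y_i+f_i(x_i+v_i).
\end{aligned}
\end{equation}
At the end of an epoch each agent makes the simultaneous replacements
\begin{equation}\label{eq:jump}
x_i\leftarrow x_i+v_i,\qquad y_i\leftarrow\hat y_i,\qquad z_i\leftarrow0 .
\end{equation}
Initially $x_i$ is arbitrary and $y_i=\hat y_i=z_i=d_i=0$. The last line of \eqref{eq:flow} prepares a value of $y_i$ that matches the next estimate. Without it, $y_i$ would carry the old error into the new epoch.

It remains to produce the $d_i$. This is done by a \emph{sweep} with parameters $\delta,T>0$, which lasts $nT$ time units and uses two more vectors $u_i$ and $w_i$. A second subscript denotes a coordinate.
\begin{enumerate}
\item Set $u_i=a_i/\delta$.
\item For $k=1,\dots,n$ in turn, set $w_i=a_{ik}u_i$, run $\dot w=-Lw$ for time $T$, and then replace
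\begin{equation}\label{eq:sweep}
u_i\leftarrow u_i-\frac{u_{ik}}{\max\{1+w_{ik},\,1/2\}}\,w_i .
\end{equation}
\item Set $d_i=u_i/\max\{1,\delta|u_i|\}$.
\end{enumerate}
With exact averages, \eqref{eq:sweep} is a Sherman--Morrison update and step 2 ends with $u_i=(\delta I+Q)^{-1}a_i$, as the next section shows. The two maxima are safeguards. They ensure that the sweep is always defined and that $\|d\|\le1/\delta$.

The agents do not know which values of $\delta$ and $T$ are adequate, so they proceed in \emph{stages} $p=0,1,2,\dots$, with
\begin{equation}\label{eq:schedule}
\tau_p=2^p,\qquad \delta_p=e^{-\tau_p^2},\qquad T_p=\tau_p^3 .
\end{equation}
Stage $p$ lasts $nT_p$ time units. It contains one sweep with parameters $\delta_p,T_p$ and, running alongside, $n\tau_p^2$ epochs of length $\tau_p$. The new $d_i$ take effect after the last jump \eqref{eq:jump} of the stage. Besides its row and the clock, agent $i$ thus stores $x_i,y_i,\hat y_i,z_i,u_i,w_i,d_i$, and it transmits $x_i,g_i,v_i,\hat g_i,w_i$.

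For the analysis, fix any number
\[
\Gamma\ge\max\{2,\ n,\ C,\ \max_i|a_i|,\ 1/\mu\}.
\]
The conditioning of $A$ will enter only through $\log\Gamma$. The letter $c$ denotes absolute constants. The main result follows.

\begin{thm}\label{thm:main}
Let Assumption \ref{as} hold, and let $A\ne0$, $b$ and the $x_i(0)$ be arbitrary. Let $x^*$ be the minimizer of $V$ nearest to $\av{x(0)}$, and put
\[
\D_0=\max_i\max\{|x_i(0)-x^*|,\,|f_i(x^*)|\}.
\]
Then the algorithm \eqref{eq:flow}--\eqref{eq:schedule} satisfies $\max_i|x_i(t)-x^*|\le\D_0e^{-\lambda t+\Psi(t)}$ for all $t\ge0$, where
\[
\Psi(t)=c\,n^{1/3}t^{2/3}\log(\Gamma+t)+c\,n\big(\lambda^4+\lambda^{-4}+\log^2\Gamma\big).
\]
In particular, on a fixed, undirected and connected graph, $x^*$ is a least squares solution of $Ax=b$ and
\[
\limsup_{t\to\infty}\frac1t\log\max_i|x_i(t)-x^*|\le-\lambda_2 .
\]
\end{thm}

All the switching times are integers. The algorithm therefore has an immediate discrete form, in which time counts rounds of communication.

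\begin{cor}\label{cor:discrete}
Replace each differential equation $\dot q=-Lq'$ above by $q(t+1)=q(t)-L(t)q'(t)$. Suppose that Assumption \ref{as} holds at integer times for $\Phi(t,s)=(I-L(t-1))\cdots(I-L(s))$, with $C$ enlarged if necessary so that $\sum_j|L_{ij}(t)|\le Ce^{-\lambda}$. Then $\max_i|x_i(t)-x^*|\le\D_0e^{-\lambda t+\Psi(t)}$ for all integers $t\ge0$.
\end{cor}

\section{Proof of Main Results}

The argument has three parts. We first show that the averaging errors of a sweep add up over its $n$ steps instead of compounding. Next we show that an epoch with accurate $d_i$ reduces the error by the consensus factor, up to a polynomial loss. Finally we sum the losses over the schedule.

Every operation of a sweep forms linear combinations of vectors in $\mathcal R$, so $d_i\in\mathcal R$ at all times. The quality of the $d_i$ is measured by
\[
K=\sum_i\pi_id_id_i^\top,\qquad
\theta=\max\{|(I-KQ)\xi|:\ \xi\in\mathcal R,\ |\xi|=1\}.
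\]

\begin{lem}\label{lem:sweep}
If $\delta\le\Gamma^{-4}$ and $Ce^{-\lambda T}\le\delta^{42}$, then the output of a sweep satisfies $\|d\|\le2\Gamma^2$ and $\theta\le3\Gamma\delta$.
\end{lem}

\begin{proof}
Give $\mathbb R^n$ the Euclidean norm, $\mathbb R^m$ the maximum norm, and matrices the induced norms. The norm of a map from $\mathbb R^n$ to $\mathbb R^m$ is then the largest length of a row. Put $A^\sharp=A^\top\operatorname{diag}(\pi)$, so that $Q=A^\sharp A$ and $\|A\|,\|A^\sharp\|\le\Gamma$. With $h_1,\dots,h_n$ the coordinate vectors of $\mathbb R^n$, define
\[
E_k=\sum_{l\le k}h_lh_l^\top,\quad B_k=h_kh_k^\top A^\sharp,\quad
M_k=\delta I+E_kQ,\quad N_k=\delta I+AE_kA^\sharp .
\]
These matrices satisfy
\begin{equation}\label{eq:MN}
N_kA=AM_k,\qquad M_k=M_{k-1}+B_kA,\qquad N_k=N_{k-1}+AB_k .
\end{equation}

\emph{The reference trajectory.} Let $Y_k=(\delta I+E_kQE_k)^{-1}E_kA^\sharp$. With $F=\operatorname{diag}(\pi)^{1/2}AE_k$ we have $Y_k=(\delta I+F^\top F)^{-1}F^\top\operatorname{diag}(\pi)^{1/2}$. The last factor maps the unit ball of the maximum norm into the Euclidean unit ball, and $s/(\delta+s^2)\le\frac12\delta^{-1/2}$ for $s\ge0$. Hence $\|Y_k\|\le\frac12\delta^{-1/2}$. Since $E_kY_k=Y_k$, we also have $M_kY_k=E_kA^\sharp$. Multiplying out now gives
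\[
M_k^{-1}=\delta^{-1}(I-Y_kA),\qquad N_k^{-1}=\delta^{-1}(I-AY_k).
\]
Both inverses have norm at most $\delta^{-1}(1+\frac12\Gamma\delta^{-1/2})$. Put $U_k=AM_k^{-1}=N_k^{-1}A$ and $H=\delta^{-2}\ge256$. From $\delta\le\Gamma^{-4}$ we get
\begin{equation}\label{eq:H}
n,\quad \|A\|,\quad \|B_k\|,\quad \|M_k^{\pm1}\|,\quad \|N_k^{\pm1}\|,\quad \|U_k\|+1\ \le\ H .
\end{equation}
The matrix $\operatorname{diag}(\pi)N_{k-1}$ is symmetric positive definite, and hence so is $\operatorname{diag}(\pi)N_{k-1}^{-1}$. Therefore
\begin{equation}\label{eq:pivot}
h_k^\top B_kU_{k-1}h_k=(Ah_k)^\top\operatorname{diag}(\pi)N_{k-1}^{-1}(Ah_k)\ge0 .
\end{equation}

\emph{One inexact step.} Let $\hat U_k$ be the matrix with rows $u_i^\top$ after $k$ updates, and let $\Delta_k=\hat U_k-U_k$, so that $\Delta_0=0$. We prove by induction that $\|\Delta_k\|\le H^{-12}$. Suppose this holds for all indices below $k$. Then $\|\hat U_{k-1}\|\le H$, so step $k$ starts with $\|w\|\le H^2$. The average $\bar w$ of the starting values satisfies $B_k\hat U_{k-1}=h_k\bar w^\top$, and \eqref{eq:pivot} gives $h_k^\top\bar w\ge-H^{-11}$. After time $T$,
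\[
|w_i-\bar w|\le Ce^{-\lambda T}H^2\le H^{-19}.
\]
Thus $1+w_{ik}\ge1/2$, and the safeguard in \eqref{eq:sweep} is inactive. The updated vector $u_i^+$ obeys $u_{ik}^+=u_{ik}/(1+w_{ik})$ and $u_i^++u_{ik}^+w_i=u_i$. In matrix form,
\begin{equation}\label{eq:defect}
\hat U_k(I+B_k\hat U_{k-1})=\hat U_{k-1}+R_k,\qquad \|R_k\|\le2H^{-18},
\end{equation}
where row $i$ of $R_k$ is $u_{ik}^+(\bar w-w_i)^\top$. Multiply \eqref{eq:defect} on the left by $N_k$ and subtract $A(I+B_k\hat U_{k-1})$. By \eqref{eq:MN} the result is
\begin{equation}\label{eq:Delta}
N_k\Delta_k(I+B_k\hat U_{k-1})=N_{k-1}\Delta_{k-1}+N_kR_k .
\end{equation}
The inverse of $I+B_k\hat U_{k-1}$ is $I-h_k\bar w^\top/(1+h_k^\top\bar w)$, of norm at most $3H^2$. This gives the preliminary bound
\[
\|\Delta_k\|\le3H^2(H^{-10}+2H^{-18})\le H^{-7}.
\]

\emph{Summing the errors.} We have $(I+B_k\hat U_{k-1})M_{k-1}=M_k+B_k\Delta_{k-1}M_{k-1}$. Multiplying \eqref{eq:Delta} on the right by $M_{k-1}$ therefore yields
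\[
N_k\Delta_kM_k-N_{k-1}\Delta_{k-1}M_{k-1}=N_k\big(R_k-\Delta_kB_k\Delta_{k-1}\big)M_{k-1}.
\]
The term in parentheses has norm at most $3H^{-18}$. The same identity and bound hold at every earlier step, and the left sides telescope. With \eqref{eq:H} we obtain $\|\Delta_k\|\le nH^4\cdot3H^{-18}\le H^{-12}$, which closes the induction.

\emph{The output.} The rows of $U_n$ are the vectors $d_i^*=(\delta I+Q)^{-1}a_i$. Since $a_i\in\mathcal R$, we have $|d_i^*|\le|a_i|/\mu\le\Gamma^2$. The final $u_i$ lies within $\delta^{24}$ of $d_i^*$, so $|u_i|\le2\Gamma^2\le1/\delta$ and $d_i=u_i$. The matrix $K^*=\sum_i\pi_id_i^*d_i^{*\top}$ equals $Q(\delta I+Q)^{-2}$. On $\mathcal R$, the symmetric matrix $I-K^*Q$ has eigenvalues $1-s^2/(s+\delta)^2$ with $s\ge\mu$, and these lie in $[0,2\delta/\mu]$. Finally $\|K-K^*\|\le3\Gamma^2\delta^{24}$ and $\|Q\|\le\Gamma^2$, so $\theta\le2\Gamma\delta+3\Gamma^4\delta^{24}\le3\Gamma\delta$.
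\end{proof}

Now consider an epoch of length $\tau$, with time $s$ measured from its start. For a time-dependent family $q$, put
\[
[q]=\operatorname*{ess\,sup}_{0\le s\le\tau}e^{\lambda s}\|q(s)\|,\qquad
\nu(q)=\max\{[\tilde q],[\dot q]\}.
\]
The next lemma is the reason that a cascade of averages loses nothing in the exponent.

\begin{lem}\label{lem:track}
If $\dot q=-Lq+r$ during the epoch, then $\nu(q)\le C^2(1+\tau)\big(\|q(0)\|+[r]\big)$.
\end{lem}

\begin{proof}
Since $\pi^\top L=0$, variation of constants gives
\[
\tilde q(s)=(\Phi(s,0)-\mathbf 1\pi^\top)q(0)+\int_0^s(\Phi(s,s')-\mathbf 1\pi^\top)r(s')\,ds' .
\]
Hence $[\tilde q]\le C(\|q(0)\|+\tau[r])$. Since $Lq=L\tilde q$, we also have $[\dot q]\le C[\tilde q]+[r]$.
\end{proof}

Let $e_i=x_i-x^*$ and $f_i^*=f_i(x^*)$. Then $\av{f^*}=0$ and $f_i(x_i)=f_i^*-a_ia_i^\top e_i$. We abbreviate the family $(a_ia_i^\top e_i)_i$ to $aa^\top e$, and similarly for other products. Both \eqref{eq:flow} and \eqref{eq:jump} preserve
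\begin{equation}\label{eq:inv}
\av y=\av{\hat y}=\av z=0,\qquad \av e\in\mathcal R .
\end{equation}
For the last property, note that $\av e$ lies in $\mathcal R$ initially by the choice of $x^*$, is constant during an epoch, and jumps by $\av v=\av{dd^\top g}\in\mathcal R$. We measure the error at the start of an epoch by
\[
\D=\max\{\|e\|,\ \|y+f^*\|\},
\]
which equals $\D_0$ at time zero. Throughout that epoch,
\begin{equation}\label{eq:inside}
\|e(s)\|\le(1+C)\D\le2\Gamma\D .
\end{equation}

\begin{lem}\label{lem:epoch}
Let $\beta\ge\max\{4,\ C^2(1+\tau),\ \|a\|^2,\ \|d\|^2\}$. Then the error $\D^+$ at the start of the next epoch satisfies
\[
\D^+\le\beta^{15}\big(\theta+e^{-\lambda\tau}\big)\D .
\]
\end{lem}

\begin{proof}
At the start of the epoch $z=0$ and $\hat y=y$. At that moment $g=y+f^*-aa^\top e$, $v=dd^\top g$ and $\hat g=g-aa^\top v$, so
\[
\|e(0)\|\le\D,\quad \|g(0)\|\le\beta^2\D,\quad \|v(0)\|\le\beta^3\D,\quad \|\hat g(0)\|\le\beta^5\D .
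\]
Differentiating the signals in \eqref{eq:flow} gives the equations on the left below. Lemma \ref{lem:track}, applied to them in order, gives the bounds on the right:
\[
\begin{aligned}
\dot e&=-Le,&\nu(e)&\le\beta\D,\\
\dot g&=-Lg-aa^\top\dot e,&\nu(g)&\le\beta(\beta^2+\beta^2)\D\le\beta^4\D,\\
\dot v&=-Lv+dd^\top\dot g,&\nu(v)&\le\beta(\beta^3+\beta^5)\D\le\beta^7\D,\\
\dot{\hat g}&=-L\hat g-aa^\top(\dot e+\dot v),\quad&\nu(\hat g)&\le\beta(\beta^5+\beta^2+\beta^8)\D\le\beta^{10}\D .
\end{aligned}
\]
Just before the jump, all four disagreements therefore have norm at most $\omega=\beta^{10}e^{-\lambda\tau}\D$. By \eqref{eq:inv}, the averages at that moment satisfy
\[
\av g=-Q\av e-\av{aa^\top\tilde e},\qquad \av v=K\av g+\av{dd^\top\tilde g}.
\]
It follows that
\[
e_i+v_i=(I-KQ)\av e-K\av{aa^\top\tilde e}+\av{dd^\top\tilde g}+\tilde e_i+\tilde v_i .
\]
The vector $\av e$ lies in $\mathcal R$ and has not changed during the epoch, so
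\[
\|e+v\|\le\theta\D+(\beta^2+\beta+2)\omega\le\theta\D+2\beta^2\omega .
\]
The family $\hat y+f^*=\hat g+aa^\top(e+v)$ has average zero, and so equals its own disagreement. Hence $\|\hat y+f^*\|\le\omega+2\beta\|e+v\|$. After the jump, $e+v$ and $\hat y$ become the new $e$ and $y$. Thus $\D^+\le2\beta\theta\D+5\beta^3\omega$, which implies the claim.
\end{proof}

Suppose that the $d_i$ come from a sweep satisfying the hypotheses of Lemma \ref{lem:sweep}, and that in addition $\delta\le e^{-\lambda\tau}$. Then $\beta=4\Gamma^4(1+\tau)$ is admissible and $\theta+e^{-\lambda\tau}\le\beta e^{-\lambda\tau}$. Lemma \ref{lem:epoch} becomes
\begin{equation}\label{eq:good}
\D^+\le\big(4\Gamma^4(1+\tau)\big)^{16}e^{-\lambda\tau}\D .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $s_0=\max\{2\sqrt{\log\Gamma},\ 43/\lambda,\ 2\lambda\}$, and note that $s_0>9$. Call stage $p$ early if $\tau_p<2s_0$ and late otherwise. Say that an epoch has loss at most $\ell$ if $\D^+\le e^{\ell-\lambda\tau}\D$.

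In an early stage, either $d=0$ or $\|d\|\le1/\delta_{p-1}\le e^{s_0^2}$. So Lemma \ref{lem:epoch} applies with $\beta=e^{2s_0^2}$. Moreover $\theta\le1+\beta^2$ and $e^{\lambda\tau_p}\le e^{s_0^2}\le\beta$. Hence $\D^+\le\beta^{19}e^{-\lambda\tau_p}\D$, a loss of at most $38s_0^2$. The early stages contain at most $\frac43n(2s_0)^2$ epochs, so their total loss is at most $c\,ns_0^4$.

In a late stage we have $p\ge1$, and $s=\tau_{p-1}$ is at least $s_0$. Consequently
\[
s^2\ge4\log\Gamma,\qquad \lambda s^3\ge43s^2\ge42s^2+\log C,\qquad s^2\ge2\lambda s=\lambda\tau_p .
\]
The first two inequalities are the hypotheses of Lemma \ref{lem:sweep} for the sweep of stage $p-1$. The third says that $\delta_{p-1}\le e^{-\lambda\tau_p}$. Thus \eqref{eq:good} holds for every epoch of a late stage.

If $t$ lies in a late stage $p$, then $t\ge nT_{p-1}$, so $\tau_p\le2(t/n)^{1/3}$. At most $\frac43n\tau_p^2\le6n^{1/3}t^{2/3}$ epochs have been completed by time $t$. By \eqref{eq:good}, each late one has loss at most $c\log(\Gamma+t)$.

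By \eqref{eq:inside}, the unfinished epoch at time $t$ adds at most $\log(2\Gamma)+\lambda\tau_p$ to the exponent. This is at most $2s_0^2$ in an early stage, and at most $s_0^2+\tau_p^2\le s_0^2+4t^{2/3}$ in a late one. Since $s_0^4\le c(\lambda^4+\lambda^{-4}+\log^2\Gamma)$, all the losses together are at most $\Psi(t)$. The last assertion follows from $\Psi(t)=o(t)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:discrete}]
Interpret $\dot q(s)$ as $q(s)-q(s-1)$ for $s\ge1$, and take the suprema over integers. The four equations in the proof of Lemma \ref{lem:epoch} then hold in the form $\dot q(s)=-L(s-1)q(s-1)+r(s)$, with the same expressions for $r$. In Lemma \ref{lem:track} the integral becomes a sum over $s'=1,\dots,s$, which gives the same bound on $[\tilde q]$. The delay of one step in $Lq$ costs a factor $e^\lambda$, which is absorbed by the hypothesis $\sum_j|L_{ij}|\le Ce^{-\lambda}$. So again $[\dot q]\le C[\tilde q]+[r]$. The rest of the argument is unchanged.
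\end{proof}

\section{Convergence rates}

The schedule \eqref{eq:schedule} is cautious because it uses no information about the problem. Suppose now that the agents know admissible values of $\lambda$ and $\Gamma$. Fix $\gamma\in(0,1/2]$ and choose $\tau$ so that
\begin{equation}\label{eq:tau}
\big(4\Gamma^4(1+\tau)\big)^{16}\le e^{\gamma\lambda\tau}.
\end{equation}
Since $1+\tau\le(1+\frac1{\gamma\lambda})(1+\gamma\lambda\tau)$, this holds whenever $\tau\ge\frac{c}{\gamma\lambda}\log(\Gamma+\frac1{\gamma\lambda})$ with $c$ large enough. The \emph{tuned algorithm} makes a single sweep with $\delta=e^{-\lambda\tau}$ and $T=43\tau$, during which $x,y,\hat y,z$ stay at their initial values. It then runs epochs of length $\tau$ indefinitely.

By \eqref{eq:tau} we have $\delta\le\Gamma^{-4}$, and so $Ce^{-\lambda T}=C\delta^{43}\le\delta^{42}$. Thus \eqref{eq:good} applies, and each epoch multiplies $\D$ by at most $e^{-(1-\gamma)\lambda\tau}$. The sweep takes time $43n\tau$ and an unfinished epoch at most $\tau$. The factor $2\Gamma$ in \eqref{eq:inside} is at most $e^{(1-\gamma)\lambda\tau}$. We have proved the following.

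\begin{thm}\label{thm:tuned}
Under the hypotheses of Theorem \ref{thm:main}, the tuned algorithm satisfies
\[
\max_i|x_i(t)-x^*|\le\D_0\,e^{-(1-\gamma)\lambda(t-45n\tau)}\qquad\text{for all }t\ge0 .
\]
The same holds in the setting of Corollary \ref{cor:discrete} if $\tau$ is an integer.
\end{thm}

Consider the principal case of \cite{AMMH}. The graph is fixed, undirected and connected, with unit weights, $m=n\ge2$, and $A$ is nonsingular. Scale the rows to unit length, which does not affect \eqref{eq:old}, and let $\sigma\le1$ be the least singular value of $A$. Then $\Gamma=2n/\sigma^2$ is admissible and $\lambda_2\ge4/n^2$ (see \cite[Remark 1]{AMMH}). With $\gamma=1/2$, the tuned algorithm reduces the error by a factor $\varepsilon$ in time
\[
O\!\left(\frac{\log(1/\varepsilon)+n\log(n/\sigma)}{\lambda_2}\right).
\]
The conditioning appears only in an additive logarithmic term. For \eqref{eq:old} it affects the rate itself, and the ceiling $\lambda_2$ is never reached.

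\begin{prop}\label{prop:old}
In this setting, let $\deg_{\min}$ be the smallest degree and $\lambda_{\max}$ the largest eigenvalue of $L$. The exponential rate $\rho$ of \eqref{eq:old} satisfies
\[
\rho\le\min\Big\{\frac{\lambda_2}2,\ \frac{\deg_{\min}}{n-1},\ \frac{\lambda_{\max}\,\sigma^2}{n-1}\Big\}.
\]
\end{prop}

\begin{proof}
By \cite[Section 4]{AMMH}, $\rho$ is the least eigenvalue of $L\otimes I$ compressed to the families with $a_i^\top e_i=0$ for all $i$. Equivalently, it is the minimum of $\sum_{\text{edges }ij}|e_i-e_j|^2/\sum_i|e_i|^2$ over such nonzero families.

Given $k$, let $\xi$ be a unit vector orthogonal to all $a_i$ with $i\ne k$. For any nonzero $\psi\in\mathbb R^n$ with $\psi_k=0$, the family $e_i=\psi_i\xi$ is admissible, so $\rho\le\psi^\top L\psi/|\psi|^2$. Let $\phi$ be a unit eigenvector for $\lambda_2$, choose $k$ with $\phi_k^2\ge1/n$, and take $\psi=\phi-\phi_k\mathbf 1$. Then $\psi^\top L\psi=\lambda_2$ and $|\psi|^2\ge2$, which gives the first bound. For the second, take $k$ of smallest degree and $\psi_i=1$ for $i\ne k$.

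For the third, take a unit vector $\xi$ with $|A\xi|=\sigma$, and put $e_i=\xi-a_ia_i^\top\xi$. The numerator is at most $\lambda_{\max}\sigma^2$ and the denominator is $n-\sigma^2\ge n-1$.
\end{proof}

The dependence on $\sigma$ cannot be removed by adding linear dynamics, such as momentum or dual variables. In the next statement the matrices may depend on $A$ in any way and need not respect the graph. Constant forcing by $b$ is covered by including $b$ in the state.

\begin{prop}\label{prop:lti}
Let $A$ be nonsingular with least singular value $\sigma$. Let $\dot\zeta=F\zeta$ and $\zeta(0)=Jb$, with $\zeta\in\mathbb R^N$ and output $x=G\zeta$, where $F,G,J$ have spectral norm at most $\Lambda$ and $\Lambda\ge1$. If $0<\rho\le1$ and $x(t)-A^{-1}b=O(e^{-\rho t})$ for every $b$, then $\rho\le2\Lambda(\Lambda^2\sigma)^{1/N}$.
\end{prop}

\begin{proof}
Let $\varphi$ be the monic polynomial whose roots are the eigenvalues of $F$ with real part at most $-\rho$, counted with multiplicity. The function $x(t)-A^{-1}b$ is an exponential polynomial. Its decay excludes every exponent with real part greater than $-\rho$, so $\varphi(d/dt)$ annihilates it. Evaluating at $t=0$ gives $G\varphi(F)J=\varphi(0)A^{-1}$. Now $|\varphi(0)|\ge\rho^N$, while $\varphi(F)$ has norm at most $(2\Lambda)^N$. Hence $\rho^N/\sigma\le\Lambda^2(2\Lambda)^N$.
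\end{proof}

\begin{remark}
The exponent in Theorem \ref{thm:main} cannot be improved for our algorithm. All the $v_i$ lie in $\mathcal R$, so if $\ker A\ne0$, the components of the $x_i$ in $\ker A$ follow ordinary consensus.

On the other hand, a faster averaging matrix gives a faster solver, because Assumption \ref{as} allows negative weights. On a fixed connected undirected graph, let $\chi=\lambda_{\max}/\lambda_2$ and suppose both eigenvalues are known. Chebyshev acceleration, as in \cite{Scaman}, supplies a polynomial $W$ in $L$ of degree at most $\lceil\sqrt\chi\,\rceil$ with $W\mathbf 1=\mathbf 1$ and norm at most $e^{-1}$ on $\mathbf 1^\perp$. The discrete form of Theorem \ref{thm:tuned} applies to $I-W$ with $\lambda=1$ and $C=2e\sqrt m$. It reaches error $\varepsilon\D_0$ in $O\big(\sqrt\chi\,(\log(1/\varepsilon)+n\log\Gamma)\big)$ rounds of vector exchanges. In the bounds for accelerated first-order methods, by contrast, a power of the condition number multiplies $\log(1/\varepsilon)$.
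\end{remark}

\section{Conclusions}

Under Assumption \ref{as}, agents with a common clock and $O(n)$ memory can solve a linear equation with the same exponent with which they can average. Several matters are left open.

Our estimates are for exact arithmetic, and the constants have not been optimized. With the untuned schedule the error may grow considerably in the early stages. Errors in the $d_i$ do not move the equilibrium, since the agents keep their original rows, but rounding could disturb the invariants \eqref{eq:inv}. A finite-precision analysis would be needed before practical use.

The proof uses one weight vector $\pi$ for all time. On a general switching digraph the weights of the average drift, and $Q$ drifts with them. The algorithms of \cite{MLM,SAH} still converge on such networks, under uniform joint strong connectivity, when the equation is solvable. We do not know whether the consensus rate can be attained there with vector states.

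Finally, a sweep takes $n$ periods of consensus. It would be of interest to know when sparsity of $A$ permits fewer, and whether the bound of Theorem \ref{thm:tuned} can be reached without knowledge of $\lambda$ and $\Gamma$, or without a common clock.

\end{document}
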